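\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dL}{\delta\mathcal{L}}
\newcommand{\dt}{\delta\theta}
\newcommand{\dts}{\delta\theta^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sg}[1]{\|#1\|_{\psi_2}}

\title{A Short Proof of the Recovery Bound for\\ Direct Change Estimation in Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the norm-regularized density ratio estimator of the difference between two Ising models, computed from $n_1$ and $n_2$ samples. For an arbitrary norm, Fazayeli and Banerjee bounded its error by a multiple of $w\Psi/\sqrt{\min(n_1,n_2)}$, where $w$ is the Gaussian width of the unit ball and $\Psi$ is the norm compatibility constant. We give a short proof of this theorem. One empirical process, the average positive part of a linear form, controls both the gradient and the curvature of the loss. The proof uses no Hessian, no quadratic process and no restricted strong convexity. Its outside tools are Bernstein's inequality and Talagrand's comparison inequality. It also removes the Hessian hypothesis and the sample size condition of the original theorem, and shows that the estimator exists.
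\end{abstract}

\section{Introduction}

The graph of a high-dimensional Ising model can be learned from few samples when it is sparse and suitably well conditioned~\cite{rwl10}. Often, however, one observes a system under two conditions and only wants to know which interactions differ.

This is the problem of \emph{change estimation}. We are given $n_1$ and $n_2$ independent samples from Ising models with parameters $\theta_1^*$ and $\theta_2^*$, and we seek $\dts=\theta_1^*-\theta_2^*$. The two parameters may be dense, while their difference has a structure that is expressed by a norm $R$. A \emph{direct} estimator $\delta\hat\theta$ fits the ratio of the two distributions, which is an exponential function with parameter $\dts$, under the penalty $R$. The main theorem of Fazayeli and Banerjee~\cite[Theorem 3]{fb16} states that, for a suitable regularization parameter and with high probability, the error $\Delta=\delta\hat\theta-\dts$ satisfies
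\begin{equation}\label{eq:target}
\|\Delta\|_2\le O\left(\frac{w(\Omega_R)}{\sqrt{\min(n_1,n_2)}}\right)\Psi(C_r)
\qquad\text{when } n_2\ge c\,w^2(C_r\cap S^{d-1}).
\end{equation}
Here $w$ is the Gaussian width, $\Omega_R$ is the unit ball of $R$, $C_r$ is the error cone, and $\Psi(C_r)$ is the norm compatibility constant.

\medskip
{\bf Related Work:} The loss comes from the KLIEP method~\cite{ssn08} and was applied to graphical models by Liu et al.~\cite{lqg14}. The proof of \eqref{eq:target} in~\cite{fb16} has three parts. The gradient is bounded through a sequence of lemmas on conditional moment generating functions, followed by generic chaining. Restricted strong convexity (RSC) is approached by expanding and truncating the Hessian and applying the theorem of Mendelson, Pajor and Tomczak-Jaegermann on quadratic processes~\cite{mpt07}. The two parts are then combined by a result of Banerjee et al.~\cite{bcfs14}. That argument leaves two points open. Its RSC bound contains a term $\tau$ which is not quantified. Also, the loss grows at most linearly, so a quadratic lower bound cannot hold on a whole cone.

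We know of no other proof for general norms. For the $L_1$ norm there are analyses of this estimator and its robust variants by the primal-dual witness method~\cite{lsr17,nf25}, and by restricted eigenvalue arguments under a bounded density ratio~\cite{klk21,lts17}. Banzato et al.~\cite{bds25} show that no minimizer exists when the regularization parameter is too small. The lower bounds of Gangrade et al.~\cite{gns20} show that guarantees of this kind require real restrictions on the two models.

\medskip
{\bf Our Contributions:} We prove \eqref{eq:target} by following a single function,
\[
H(u)=E_1\ip{T-E_1T}{u}_+ ,
\]
where $T$ is the sufficient statistic, $E_1$ is expectation under the first model, and $y_+=\max(y,0)$. Each sample gives an empirical version of $H$. Since $y=y_+-(-y)_+$, these determine the gradient. A three-line scalar inequality shows that they also bound the curvature from below, at every distance from $\dts$. Since $H$ is homogeneous, one deviation bound on $\Omega_R$ serves for all $u$. Thus the RSC analysis is replaced by a deterministic step, and neither of the two open points arises.

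Several ingredients are known. The basic inequality and the error set are from~\cite{bcfs14,nrwy12}, and bounding $R(\Delta)$ by $R(\dts)$ is the usual slow-rate argument for the Lasso~\cite{bvdg11}. Curvature conditions that are quadratic nearby and linear far away appear in~\cite{lw15}. Using a first moment for a lower bound is in the spirit of the small-ball method~\cite{men15}. Our deviation lemma is a simple case of the multiplier inequalities of Mendelson~\cite{men16}. We prove it directly, by the two-range tail argument that Liaw et al.~\cite{lmpv17} use for random matrices.

Section~\ref{sec:est} defines the estimator. Section~\ref{sec:theo} states the gradient and curvature bounds and deduces the main theorem, and Section~\ref{sec:concl} concludes. The two bounds are proved in the appendix.

\section{Generalized Direct Change Estimation}\label{sec:est}

Let $R$ be any norm on $\R^d$, with dual norm $R^*$. For $\lambda>0$ and the loss $\cL$ defined below, the estimator is
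\begin{equation}\label{eq:est}
\delta\hat\theta\in\operatorname*{argmin}_{\dt\in\R^d}\ \cL(\dt)+\lambda R(\dt).
\end{equation}

\subsection{Ising Model}

For $x\in\{-1,1\}^p$ let $T(x)=(x_sx_t)_{s<t}\in\R^d$, where $d=p(p-1)/2$. Each pair is listed once so that the parameter is identifiable. The two models are $P_k(x)\propto\exp\ip{T(x)}{\theta_k^*}$ for $k=1,2$, with expectations $E_k$. Their density ratio is
\[
r(x)=\frac{P_1(x)}{P_2(x)}=\frac{\exp\ip{T(x)}{\dts}}{E_2\exp\ip{T}{\dts}} .
\]
The proof of the main theorem does not use the form of $T$, so it applies to other exponential families as well.

\subsection{Loss Function}

Let $x_1^k,\dots,x_{n_k}^k$ be i.i.d.\ samples from $P_k$, and put $n=\min(n_1,n_2)$. The loss is
\[
\cL(\dt)=-\frac1{n_1}\sum_{i=1}^{n_1}\ip{T(x_i^1)}{\dt}+\log\frac1{n_2}\sum_{i=1}^{n_2}\exp\ip{T(x_i^2)}{\dt}.
\]
It does not change when a constant vector is subtracted from $T$. We therefore use $Z=T-E_1T$ for both samples, and write
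\[
z_i'=Z(x_i^1),\quad z_i=Z(x_i^2),\quad r_i=r(x_i^2),\quad
\bar r=\frac1{n_2}\sum_i r_i,\quad \sigma_i=\frac{r_i}{n_2\bar r},\quad \bar z=\sum_i\sigma_iz_i .
\]
The weights $\sigma_i$ sum to one. Direct computation gives
\begin{align}
\nabla\cL(\dts)&=\bar z-\frac1{n_1}\sum_i z_i',\label{eq:grad}\\
\dL(u)&:=\cL(\dts+u)-\cL(\dts)-\ip{\nabla\cL(\dts)}{u}=\log\sum_i\sigma_i\,e^{\ip{z_i-\bar z}{u}},\label{eq:rem}
\end{align}
and $\dL(u)\ge0$ by Jensen's inequality.

\section{Statistical Recovery for Generalized Direct Change Estimation}\label{sec:theo}

\subsection{Background and Assumptions}

{\bf Gaussian Width:} For $A\subset\R^d$ let $w(A)=E\sup_{u\in A}\ip gu$, where $g$ is a standard Gaussian vector. Put $\Omega_R=\{u:R(u)\le1\}$ and $\phi=\sup_{u\in\Omega_R}\|u\|_2$. Since $w(\Omega_R)\ge E|\ip gu|$ for each $u\in\Omega_R$, we have $\phi\le\sqrt{\pi/2}\,w(\Omega_R)$.

\medskip\noindent
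{\bf The Error Set:} Fix $\beta>1$. As in~\cite{bcfs14,fb16}, let
\[
E_r=\Big\{u: R(\dts+u)\le R(\dts)+\tfrac1\beta R(u)\Big\},\qquad C_r=\operatorname{cone}(E_r),\qquad
\Psi=\Psi(C_r)=\sup_{u\in C_r\cap S^{d-1}}R(u).
\]
If $\dts=0$ then $C_r=\{0\}$, and the error bounds below are to be read as $\Delta=0$.

\medskip\noindent
{\bf Assumptions:} Write $\sg Y=\inf\{t>0:E\exp(Y^2/t^2)\le2\}$. We assume the following under $P_2$.
\begin{itemize}
\item[(A1)] The true density ratio satisfies $\sg r\le b$.
\item[(A2)] $T$ has identity covariance, and $\sg{\ip{T-E_2T}{u}}\le K\|u\|_2$ for all $u$.
\end{itemize}
Both come from~\cite{fb16}. The smooth density ratio assumption there bounds the moment generating function of the ratio for all parameters in a ball around $\dts$. At the center of the ball it gives (A1), with $b$ an absolute constant. Condition (A2) is the isotropic sub-Gaussian design hypothesis of~\cite[Theorem 2]{fb16}, whose proof applies it to the centered vectors $T(x_i^2)$. We do not assume the upper bound on the Hessian in~\cite[Theorem 1]{fb16}.

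Note that $1\le E_2r^2\le b^2$. From now on $C,c,C_0,c_0,C_1$ are positive constants that depend only on $b$.

\medskip\noindent
{\bf The Curvature Constant:} Define
\[
H(u)=E_1\ip Zu_+=E_2\big[r\ip Zu_+\big],\qquad \alpha=\inf_{u\in C_r\cap S^{d-1}}H(u).
\]
Since $E_1Z=0$, we have $H(u)=H(-u)=\frac12E_1|\ip Zu|$. The number $\alpha^2$ takes the place of the RSC constant, which is hidden in the $O(\cdot)$ of \eqref{eq:target}. No further assumption is needed to bound it from below.

\begin{lemm}\label{lem:alpha}
Let $\kappa_0=\inf_{u\in C_r\cap S^{d-1}}E_1\ip Zu^2$. Under (A1) and (A2),
\[
\alpha\ge cK^{-3}\exp\big(-CK^2\|\dts\|_2^2\big)\qquad\text{and}\qquad \alpha\ge cK^{-3}\kappa_0^2 .
\]
\end{lemm}

As $n_2\to\infty$, $\nabla^2\cL(\dts)$ tends to $E_1ZZ^T$, so an RSC constant that is valid for all large $n_2$ is at most $\kappa_0/2$. The second bound thus controls $\alpha$ by quantities on which the constant in \eqref{eq:target} already depends.

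\begin{rem}
Some dependence of this kind is necessary. Take $p=2$, $\theta_2^*=0$, $R=|\cdot|$ and $\dts=a>0$. Then $T$ is a uniform sign under $P_2$, every ratio in the model is at most $2$, and $\cL''\le1$. So the hypotheses of~\cite{fb16} hold uniformly in $a$. If both signs occur in the second sample, then $\cL\ge-\log n_2$, while $\cL(0)=0$. Hence $|\Delta|\ge a-(\log n_2)/\lambda$, which is unbounded in $a$.
\end{rem}

\subsection{Bounds on the Regularization Parameter}

The two samples give two unbiased estimates of $H$:
\[
H_1(u)=\frac1{n_1}\sum_i\ip{z_i'}{u}_+,\qquad H_2(u)=\frac1{n_2}\sum_i r_i\ip{z_i}{u}_+ .
\]

\begin{defn}
The samples are \emph{$\xi$-accurate} if $\frac12\le\bar r\le b$ and $|H_k(u)-H(u)|\le\xi R(u)$ for $k=1,2$ and all $u\in\R^d$.
\end{defn}

Part (a) of the next theorem is the only step of the proof that involves the randomness of the samples.

\begin{theo}\label{theo:lambda}
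(a) Assume (A1) and (A2), and let $\epsilon\ge0$. With probability at least $1-2e^{-\epsilon^2}-3e^{-c_0n_2}$, the samples are $\xi$-accurate for
\begin{equation}\label{eq:xi}
\xi=C_0K\,\frac{w(\Omega_R)+\epsilon\phi}{\sqrt{\min(n_1,n_2)}} .
\end{equation}
(b) For any $\xi$, if the samples are $\xi$-accurate, then $R^*(\bar z)\le4\xi$ and $R^*(\nabla\cL(\dts))\le6\xi$.
\end{theo}

\subsection{Curvature Condition}

The same event gives our substitute for RSC. It holds on all of $\R^d$.

\begin{theo}\label{theo:curv}
If the samples are $\xi$-accurate, then for every $u\in\R^d$,
\[
H(u)\le b\left(\dL(u)+2\sqrt{\dL(u)}+5\xi R(u)\right).
\]
\end{theo}

\subsection{Statistical Recovery}

\begin{theo}\label{theo:main}
Assume (A1) and (A2). Let $n_1,n_2\ge1$ and $\epsilon\ge0$, and let $\lambda\ge12\beta\xi$ with $\xi$ as in \eqref{eq:xi}. With probability at least $1-2e^{-\epsilon^2}-3e^{-c_0n_2}$, we have $\lambda>\beta R^*(\nabla\cL(\dts))$, problem \eqref{eq:est} has a minimizer, and every minimizer satisfies $\Delta\in E_r$ and
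\begin{equation}\label{eq:main}
\|\Delta\|_2\le\frac{32\,b^3}{\alpha^2}\,\lambda\,\Psi(C_r).
\end{equation}
In particular, for $\lambda=12\beta\xi$,
\[
\|\Delta\|_2\le\frac{C\beta K(1+\epsilon)}{\alpha^2}\cdot\frac{w(\Omega_R)}{\sqrt{\min(n_1,n_2)}}\,\Psi(C_r).
\]
\end{theo}

\begin{proof}
Suppose that the samples are $\xi$-accurate. Then $R^*(\nabla\cL(\dts))\le\lambda/(2\beta)$ by Theorem~\ref{theo:lambda}. So the objective at $\dts+u$, minus its value at $\dts$, is at least
\begin{equation}\label{eq:basic}
\dL(u)+\lambda\Big(R(\dts+u)-R(\dts)-\tfrac1{2\beta}R(u)\Big).
\end{equation}
This is at least $\lambda(\frac12R(u)-2R(\dts))$, so a minimizer exists. At $u=\Delta$ the expression \eqref{eq:basic} is at most zero. Hence
\[
\Delta\in E_r,\qquad R(\Delta)\le4R(\dts),\qquad \dL(\Delta)\le2\lambda R(\Delta).
\]

Next, $\ip Z{\dts}=\log r-E_1\log r\le r$, because $E_1\log r$ is a Kullback--Leibler divergence and so is nonnegative. Since $-\dts\in E_r$,
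\begin{equation}\label{eq:size}
\alpha\|\dts\|_2\le H(\dts)\le E_1r=E_2r^2\le b^2 ,
\end{equation}
and $R(\dts)\le\Psi\|\dts\|_2\le b^2\Psi/\alpha$. We now have two bounds on $R(\Delta)$, namely $4b^2\Psi/\alpha$ and $\Psi\|\Delta\|_2$. Apply Theorem~\ref{theo:curv} with $5\xi\le\lambda$, using the first bound in the linear term and the second under the square root:
\begin{align*}
\alpha\|\Delta\|_2\le H(\Delta)&\le3b\lambda R(\Delta)+2b\sqrt{2\lambda R(\Delta)}\\
&\le\frac{12b^3\lambda\Psi}{\alpha}+2b\sqrt{2\lambda\Psi\|\Delta\|_2}
\ \le\ \frac{12b^3\lambda\Psi}{\alpha}+\frac{4b^2\lambda\Psi}{\alpha}+\frac\alpha2\|\Delta\|_2 .
\end{align*}
As $b\ge1$, this gives \eqref{eq:main}. The last claim follows from $\phi\le\sqrt{\pi/2}\,w(\Omega_R)$.
\end{proof}

Theorem~\ref{theo:main} contains~\cite[Theorem 3]{fb16}. The condition $\lambda\ge\eta_1(w(\Omega_R)+\epsilon)/\sqrt n$ stated there implies ours for $\eta_1=12\beta C_0K\max(1,\phi)$. When $n_2\ge c\,w^2(C_r\cap S^{d-1})$, the term $3e^{-c_0n_2}$ is exponentially small in $w^2(C_r\cap S^{d-1})$, as is the failure probability of RSC in~\cite{fb16}. The constant in \eqref{eq:target} is unspecified, and we have not optimized ours.

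\begin{rem}\label{rem:eps}
The term $3e^{-c_0n_2}$ can also be removed. If $12$ is replaced by a larger constant $C_1$, then for all $n_1,n_2,\epsilon$, a minimizer exists and \eqref{eq:main} holds with probability at least $1-5e^{-\epsilon^2}$ (Appendix~\ref{app:comp}).
\end{rem}

We end with the two examples of~\cite{fb16}, taking $\beta=2$. For the $L_1$ norm and an $s$-sparse change, the standard bounds are $w(\Omega_R)\le2\sqrt{\log p}$ and $\Psi\le4\sqrt s$~\cite{nrwy12}, and $\phi=1$. So Theorem~\ref{theo:main} gives the rate $\sqrt{s\log p/n}$, with a constant that involves $K$. For the Ising statistic, however, (A2) forces $K\ge c\sqrt p$, both here and in~\cite{fb16}. Appendix~\ref{app:comp} proves this, and shows that for the $L_1$ norm one can dispense with (A2).

\begin{corollary}\label{cor:l1}
Let $R$ be the $L_1$ norm, let $\dts$ be $s$-sparse, and assume only (A1). For $\lambda=C(\sqrt{\log p}+\epsilon)/\sqrt n$ with a suitable $C$, and with the probability in Theorem~\ref{theo:main},
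\[
\|\Delta\|_2=O\left(\frac{1+\epsilon}{\alpha^2}\sqrt{\frac{s\log p}{\min(n_1,n_2)}}\right).
\]
\end{corollary}

For the group-sparse norm of a partition into $N_G$ groups of size at most $m$, with $s_G$ active groups, the standard bounds are $w(\Omega_R)\le\sqrt m+\sqrt{2\log N_G}$ and $\Psi\le4\sqrt{s_G}$~\cite{bcfs14,nrwy12}.

\begin{corollary}
For the group-sparse norm, in the setting of Theorem~\ref{theo:main} with $\lambda=24\xi$,
\[
\|\Delta\|_2=O\left(\frac{K(1+\epsilon)}{\alpha^2}\sqrt{\frac{s_G(m+\log N_G)}{\min(n_1,n_2)}}\right).
\]
\end{corollary}

The corresponding display in~\cite{fb16} omits the factor $s_G$ in front of $\log N_G$, although the product $\lambda\Psi$ from which it is derived contains it.

\section{Conclusion}\label{sec:concl}

The recovery bound for direct change estimation follows from one deviation bound and one scalar inequality. The argument needs the density ratio to be sub-Gaussian only at the true parameter, and it places no condition on either sample size. Everything after Theorem~\ref{theo:lambda}(a) is deterministic, so a better bound on $\xi$ for a particular norm or model gives a better recovery bound at once, as in Corollary~\ref{cor:l1}.

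\section*{Appendix}
\appendix

\section{Background and Preliminaries}

We use the basic properties of the sub-Gaussian norm~\cite[Section 2.5]{ver18}. If $\sg Y\le M$, then $EY^2\le M^2$ and $(E|Y|^q)^{1/q}\le CM\sqrt q$ for $q\ge1$. If also $EY=0$, then $Ee^Y\le e^{CM^2}$. Conversely, if $P(|Y|>t)\le2e^{-t^2/M^2}$ for all $t>0$, then $\sg Y\le CM$. We also use two textbook inequalities, in which the constants are absolute.

\begin{theo}[Bernstein; see {\cite[Theorem 4.2]{lmpv17}}]\label{theo:bern}
If $\zeta_1,\dots,\zeta_N$ are i.i.d.\ with $Ee^{|\zeta_i|}\le2$, then for all $t>0$,
\[
P\Big(\Big|\frac1{\sqrt N}\sum_i(\zeta_i-E\zeta_i)\Big|>t\Big)\le2\exp\big(-c\min(t^2,t\sqrt N)\big).
\]
\end{theo}

\begin{theo}[Talagrand's comparison inequality~\cite{tal87}, in the form of {\cite[Theorem 4.1]{lmpv17}}]\label{theo:tal}
Let $\Omega\subset\R^d$ be bounded, and let $(G_u)_{u\in\Omega}$ be a random process with $\sg{G_u-G_v}\le M\|u-v\|_2$ for all $u,v$. For each $\epsilon\ge0$, with probability at least $1-e^{-\epsilon^2}$,
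\[
\sup_{u,v\in\Omega}|G_u-G_v|\le CM\big(w(\Omega)+\epsilon\operatorname{diam}(\Omega)\big).
\]
\end{theo}

The comparison inequality is also used in~\cite{fb16}. Some such tool is needed for a general norm: when $\dts=0$, $n_1=1$ and $n_2\to\infty$, the gradient bound is itself the comparison inequality for the process $\ip Zu$ on $\Omega_R$.

\section{Regularization Parameter}

\begin{lemm}\label{lem:subg}
Under both $P_1$ and $P_2$, we have $\sg{\ip Zu}\le CK\|u\|_2$ for all $u$.
\end{lemm}

\begin{proof}
Let $\|u\|_2=1$ and $Y=\ip Zu$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:shift}
|\ip{E_1T-E_2T}{u}|=\big|E_2\big[r\ip{T-E_2T}{u}\big]\big|\le bK .
\end{equation}
So $\sg Y\le M:=CK$ under $P_2$. By Cauchy--Schwarz again, $E_1e^{Y^2/(2M^2)}=E_2[re^{Y^2/(2M^2)}]\le b\sqrt2$. Jensen's inequality then gives $E_1e^{Y^2/(2qM^2)}\le(b\sqrt2)^{1/q}\le2$ for some $q\ge1$ that depends only on $b$.
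\end{proof}

In the next lemma the weight $\rho$ may depend on $W$.

\begin{lemm}\label{lem:dev}
Let $(\rho_i,W_i)$, $i\le N$, be i.i.d.\ copies of $(\rho,W)\in\R\times\R^d$, where $\sg\rho\le1$ and $\sg{\ip Wu}\le\|u\|_2$ for all $u$. Let $A$ be the event $\sum_i\rho_i^2\le N$, and put
\[
G_u=\frac{\mathbf 1_A}{\sqrt N}\sum_{i}\Big(\rho_i\ip{W_i}u_+-E\big[\rho\ip Wu_+\big]\Big).
\]
With probability at least $1-e^{-\epsilon^2}$, we have $|G_u|\le C(w(\Omega_R)+\epsilon\phi)R(u)$ for all $u\in\R^d$.
\end{lemm}

\begin{proof}
Fix $u\ne v$. Then $G_u-G_v=\|u-v\|_2\,\mathbf 1_AS$, where
\[
S=\frac1{\sqrt N}\sum_i\big(\rho_iY_i-E[\rho_iY_i]\big),\qquad Y_i=\frac{\ip{W_i}u_+-\ip{W_i}v_+}{\|u-v\|_2}.
\]
Since $y\mapsto y_+$ is $1$-Lipschitz, $Ee^{Y_i^2}\le2$. From $|\rho_iY_i|\le(\rho_i^2+Y_i^2)/2$ we get $Ee^{|\rho_iY_i|}\le2$, and so $E|\rho_iY_i|\le1$.

For $t\le4\sqrt N$, Theorem~\ref{theo:bern} gives $P(|S|>t)\le2e^{-ct^2}$. Now let $t>4\sqrt N$. On $A$, Cauchy--Schwarz gives $|S|\le(\sum_iY_i^2)^{1/2}+\sqrt N$. So by Markov's inequality,
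\[
P(\mathbf 1_A|S|>t)\le P\Big(\sum_iY_i^2>\frac{9t^2}{16}\Big)\le2^Ne^{-9t^2/16}\le e^{-t^2/2}.
\]
Hence $\sg{G_u-G_v}\le C\|u-v\|_2$. Apply Theorem~\ref{theo:tal} to $\Omega_R$, whose diameter is $2\phi$. The claim follows because $G_0=0$ and $G_{tu}=tG_u$ for $t\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lambda}]
(a) By Lemma~\ref{lem:subg}, we may apply Lemma~\ref{lem:dev} to each sample with $W=Z/(CK)$. For the first sample take $\rho=\frac12$, so that $A$ always holds. For the second take $\rho=r/b$. Then $P(A^c)\le(2/e)^{n_2}$ by (A1) and Markov's inequality, and $\bar r\le b$ on $A$. Finally, $E_2r=1$, so Theorem~\ref{theo:bern} with $\zeta_i=r_i/(2b)$ gives $P(\bar r<\frac12)\le2e^{-cn_2}$. A union bound proves (a).

(b) Since $H$ is even, $|H_k(u)-H_k(-u)|\le2\xi R(u)$. Moreover,
\[
H_1(u)-H_1(-u)=\frac1{n_1}\sum_i\ip{z_i'}u,\qquad H_2(u)-H_2(-u)=\bar r\,\ip{\bar z}u .
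\]
Both claims now follow from $\bar r\ge\frac12$ and \eqref{eq:grad}.
\end{proof}

\section{Curvature Condition}

The following scalar inequality is an elementary relative of Pinsker's inequality.

\begin{lemm}\label{lem:scalar}
Let $Y$ be a bounded random variable with mean zero, and let $D=\log Ee^Y$. Then $EY_+\le D+2\sqrt D$.
\end{lemm}

\begin{proof}
Put $h=EY_+=E(-Y)_+$. Since $e^Y=e^{Y_+}+e^{-(-Y)_+}-1$, Jensen's inequality gives $e^D\ge e^h+e^{-h}-1$. That is, $(e^{h/2}-e^{-h/2})^2\le e^D-1\le De^D$. Therefore
\[
e^{h/2}\le1+\sqrt D\,e^{D/2}\le(1+\sqrt D)\,e^{D/2}\le e^{\sqrt D+D/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:curv}]
Let $Y$ take the value $\ip{z_i-\bar z}u$ with probability $\sigma_i$. It has mean zero, and $\log Ee^Y=\dL(u)$ by \eqref{eq:rem}. By Lemma~\ref{lem:scalar} and Theorem~\ref{theo:lambda}(b),
\[
H(u)-\xi R(u)\le H_2(u)=\bar r\sum_i\sigma_i\ip{z_i}u_+\le b\big(EY_++|\ip{\bar z}u|\big)\le b\Big(\dL(u)+2\sqrt{\dL(u)}+4\xi R(u)\Big).
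\]
Since $b\ge1$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alpha}]
Let $u\in C_r\cap S^{d-1}$ and $Y=\ip Zu$, so that $E_1|Y|=E_2[r|Y|]=2H(u)$. By Cauchy--Schwarz and Lemma~\ref{lem:subg},
\begin{align*}
\kappa_0^2&\le(E_1Y^2)^2\le E_1|Y|\;E_1|Y|^3\le CK^3H(u),\\
1&\le(E_2Y^2)^2\le E_2\big[r|Y|\big]\,E_2\big[|Y|^3/r\big]\le CK^3H(u)\,(E_2r^{-2})^{1/2}.
\end{align*}
With $V=\ip{T-E_2T}{\dts}$ we have $r=e^V/E_2e^V$. Hence $E_2r^{-2}=(E_2e^V)^2E_2e^{-2V}\le\exp(CK^2\|\dts\|_2^2)$.
\end{proof}

\section{Complements}\label{app:comp}

Theorem~\ref{theo:main} does not depend on this section.

\begin{proof}[Proof of Remark~\ref{rem:eps}]
If $\epsilon^2\le c_0n_2$, use Theorem~\ref{theo:main}. Otherwise $K\phi\le C\xi$. Apply Lemma~\ref{lem:dev} with $\rho=\frac12$ to both samples. With probability at least $1-2e^{-\epsilon^2}$, each sample mean of $T$ is within $C\xi$ of its expectation in the norm $R^*$. By \eqref{eq:shift}, $R^*(E_1T-E_2T)\le bK\phi\le C\xi$. Since $\nabla\cL(0)$ is the difference of the sample means, $R^*(\nabla\cL(0))<\lambda$ when $C_1$ is large enough. Then $0$ is the only minimizer, and $\|\Delta\|_2=\|\dts\|_2\le b^2/\alpha$ by \eqref{eq:size}. Finally, $\phi\Psi\ge1$ gives $\alpha\le CK\le CK\phi\Psi\le\lambda\Psi$ for large $C_1$, and \eqref{eq:main} follows.
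\end{proof}

\begin{proof}[Proof that (A2) forces $K\ge c\sqrt p$]
The vector $Y=T-E_2T$ takes each value $y$ with probability at most $2\exp(-\|y\|_2^2/K^2)$. Its entropy is at most $p\log2$. Hence $d=E_2\|Y\|_2^2\le K^2(p+1)\log2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:l1}]
For $u\ne0$ the function $\ip Tu$ is not constant, so $H(u)>0$, and $\alpha>0$ by compactness. Apart from this, the proof of Theorem~\ref{theo:main} needs only (A1) and $\xi$-accuracy. The bounds on $\bar r$ also used only (A1).

Let $W_1,\dots,W_N$ be i.i.d.\ bounded vectors, and let $\omega_i$ be independent uniform signs. Symmetrization and contraction~\cite[Lemma 6.3 and Theorem 4.12]{lt91} give, for $t>0$,
\[
E\exp\Big(t\sup_{\|u\|_1\le1}\Big|\sum_i\big(\ip{W_i}u_+-E\ip{W_i}u_+\big)\Big|\Big)\le E\exp\Big(4t\Big\|\sum_i\omega_iW_i\Big\|_\infty\Big).
\]
Take $W_i=z_i'$ or $W_i=r_iz_i$. Since $\|Z\|_\infty\le2$, each coordinate of $\omega_iW_i$ is centered with sub-Gaussian norm at most $C$. So the right side is at most $2d\,e^{CNt^2}$. By Chernoff's bound, the samples are $\xi$-accurate for $\xi=C(\sqrt{\log p}+\epsilon)/\sqrt n$ with the stated probability. Now use \eqref{eq:main} and $\Psi\le4\sqrt s$.
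\end{proof}

\end{document}
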